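# Sharp Sample Size Exponents for Nonparametric Measurement Error Models Without Side Information Near the Linear Normal Case

Claude

*Autonomous unpublished manuscript*

Nonlinearity can identify a classical errors-in-variables regression without instruments or repeated measurements. We determine how much data this takes when the nonlinearity is weak. The data come from a normal regressor, normal errors, and a locally analytic regression function with curvature of order $\eta\to0$. The analyst assumes bounded error variances and a smoothness bound of order $m\ge2$ on the regression function. We show that if $\log n=o(\eta^{-2/(m+2)})$, no valid procedure has nontrivial asymptotic power against any slope strictly between the forward and reverse regression bounds. Under an explicit nondegeneracy condition, satisfied by quadratic, exponential, and logarithmic regressions, the exponent is sharp. It becomes $2/(2m+3)$ if the measurement error is known to be normal, and $2/(3m+4)$ if both errors are. In the quadratic case, by contrast, the departure from the linear normal model is detectable with $n$ of order $\eta^{-2}$. The least favorable regression function is a straight line with the wrong slope, plus a small sinusoid.

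KEY WORDS: Errors-in-variables; Lower bound; Stability of Cramér's theorem; Weak identification.

## 1. INTRODUCTION

Correcting a regression for measurement error is hardest when the sample contains only the outcome and the mismeasured regressor. The standard framework is the following.

**Model 1.** The observed scalars $x,y$ are generated by
$$y=g(x^*)+\Delta y,\qquad x=x^*+\Delta x .$$

**Assumption 1.** The unobserved $x^*,\Delta x,\Delta y$ are mutually independent, and both errors have mean zero.

If $g$ is linear and everything is normal, the data only confine the slope to the interval between the forward and reverse regressions (Frisch 1934). Nonnormality of $x^*$ removes this ambiguity (Reiersøl 1950). Schennach and Hu (2013) put forward nonlinearity as a general source of identification, even for nonparametric $g$ and normal $x^*$. Their Table 2 examines what happens when a quadratic term shrinks to zero in a normal design. The estimator there uses the quadratic form of $g$, and its standard error stays stable for the nonzero curvatures considered. This leaves open how much information weak nonlinearity carries when its form is unknown.

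Existing rate results address a different question. Fan and Truong (1993) and Genovese et al. (2012) obtain logarithmic lower bounds for recovering a curve under known normal noise. Gassiat, Le Corff, and Lehéricy (2022) and Capitao-Miniconi, Gassiat, and Lehéricy (2023) allow unknown noise, and obtain identification and logarithmic rates for latent variables with tails lighter than normal. These rates measure how fast fine detail can be resolved. We ask when the data begin to say anything about the size of the attenuation bias. This is a question of weak identification, in the spirit of Dufour (1997).

For a normal design with curvature $\eta$, and regression functions with a bounded $m$th derivative, the answer under a nondegeneracy condition is
$$n=\exp\{\eta^{-2/(m+2)+o(1)}\}.$$
Below this threshold, the whole interval of Frisch remains compatible with the data. Consequently, no inequality can bound the error in the slope by a positive power of the distance between observable laws times a power of $1/\eta$.

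Three earlier ideas enter the argument. Schennach and Hu remark that rapid oscillation of $g$ could imitate error in $y$, and impose smoothness and finitely many critical points to exclude such pathologies. We show that the imitation can be extremely accurate for smooth, strictly increasing $g$. Cosine curves serve as least favorable alternatives in Genovese et al. (2012), where the two competing curves converge to each other. Here their slopes stay a fixed distance apart. Finally, the approximate factorization of normal laws goes back to Sapogov (1951) and Maloshevskii (1968), and our upper bound starts with Sapogov's truncation argument. None of our proofs relies on an existing identification theorem.

## 2. SAMPLE SIZE RESULT

We first describe what the analyst knows. The next assumption collects the regularity conditions of Schennach and Hu.

**Assumption 2.** The characteristic functions of the errors have no real zeros, and those of $x^*$ and $g(x^*)$ are nonzero on dense sets. The variable $x^*$ has a bounded density supported on an interval. The function $g$ is continuously differentiable with finitely many critical points, near which that density is continuous and positive.

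A quantitative statement also needs quantitative smoothness. Fix an integer $m\ge2$ and a constant $\Lambda$.

**Assumption 3.** We have $g\in C^m(\mathbb R)$, $\sup|g^{(m)}|\le\Lambda$, and $|g^{(j)}(0)|\le\Lambda$ for $0\le j<m$. Both error variances are at most $\Lambda$.

Let $\mathcal M_1$ be the class of models satisfying Assumptions 1–3. Let $\mathcal M_2$ be the subclass with normal $\Delta x$, and $\mathcal M_3$ the subclass in which both errors are normal. The variances are unknown in all three classes. The parameter of interest is $g'(0)$.

We next describe the data.

**Definition 1.** Let $G:\mathbb R\to\mathbb R$ be continuous and real analytic near $0$, with $G(0)=0$ and $G'(0)=1$. Fix $v_x,v_y>0$. We write $P_\eta$ for the law of $(x,y)$ when
$$x^*\sim N(0,1),\quad \Delta x\sim N(0,v_x),\quad \Delta y\sim N(0,v_y),\quad g(x)=g_\eta(x)=G(\eta x)/\eta .$$

This is a fixed curve $G$, observed over a range of order $\eta$ and expressed in standardized units. The choice $G(z)=z+z^2$ gives $g_\eta(x)=x+\eta x^2$. The true slope is $1$, and the limiting Frisch interval is
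$$B=\big(1/(1+v_x),\;1+v_y\big).$$
We assume $\Lambda\ge2+v_x+v_y$ throughout. The following condition is needed only for the upper bound.

**Assumption 4.** We have $G''(0)\neq0$, and there are no $b>0$, $b\ne1$, and $\lambda\in\mathbb R$ such that, near $0$,
$$zG''(z)+(G'(z)-1)(G'(z)-b)+\lambda zG'(z)=0. \tag{1}$$

Let $d(P,P')$ be the supremum of $|P(I)-P'(I)|$ over rectangles $I$ with sides parallel to the axes. It is at most the total variation distance. Put
$$\kappa_k=\frac{2}{k(m+1)+1},\qquad k=1,2,3 .$$

**Theorem 1.** Let $P_\eta$ be as in Definition 1, and let $k\in\{1,2,3\}$.

1. For every $b\in B$ there is $c>0$ such that, for all small $\eta$, some model in $\mathcal M_k$ has an observable law within total variation distance $\exp(-c\eta^{-\kappa_k})$ of $P_\eta$, and has the strictly increasing regression function
$$\tilde g(x)=\mu+bx+r^{-m}\cos(rx),\qquad \mu=O(\eta),\quad r\asymp\eta^{-\kappa_k/2}. \tag{2}$$
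In particular, $\tilde g'(0)=b$.

2. Let Assumption 4 hold, and let $\kappa>\kappa_k$. If $\eta\to0$ and a sequence of models in $\mathcal M_k$ has observable laws $\tilde P$ with $d(\tilde P,P_\eta)\le\exp(-\eta^{-\kappa})$, then their regression functions satisfy $\tilde g'(0)\to1$.

The proof is in the Appendix. It has four main stages.

1. We move variance between the latent variables and the errors, so that the latent law lies in a thin strip around a line of slope $b$. We then show that the resulting formal factors are exponentially close to probability laws.
2. We move the mass of the strip onto the curve (2). Normal noise hides this operation.
3. For the converse, we show that every competing regression function is very close to a polynomial on a long interval.
4. The competing latent law is therefore thin in one direction. We continue its moment generating function far in that direction, where a wrong slope leads to a contradiction.

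The exponents can be understood informally as follows. A sample of size $n$ resolves frequencies up to about $r=\sqrt{\log n}$. A sinusoid of that frequency can have amplitude $r^{-m}$, which accommodates noise of standard deviation $w=r^{-m-1}$ out to $r$ standard deviations. Each error of unknown shape absorbs part of the nonlinearity. What remains can be hidden in this noise when $\eta r\ll w^k$, that is, when $\log n\ll\eta^{-\kappa_k}$.

The density of $x^*$ in this construction oscillates strongly. One might hope to escape the lower bound by restricting the densities as well, as sieve methods do. A stretched-exponential bound survives such a restriction.

**Theorem 2.** Let $P_\eta$ be as in Definition 1. For every $b\in B$ there are $c,C>0$ such that, for all small $\eta$, some model in $\mathcal M_1$ has the following properties. Its regression function is strictly increasing, with slope $b$ at $0$. The densities of $x^*,\Delta x,\Delta y$ and their first $m$ derivatives are bounded by $C$. Its observable law is within total variation distance $\exp(-c\eta^{-2/(4m+9)})$ of $P_\eta$.

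We do not claim that the exponent in Theorem 2 is sharp.

## 3. INFERENCE

Fix $\alpha\in(0,1)$. A confidence set $\mathcal C_n$, based on $n$ independent observations, is *valid on* $\mathcal M_k$ if it covers $g'(0)$ with probability at least $1-\alpha$ under every model in that class.

**Corollary 1.** Let the sample be drawn from $P_\eta$, with $\eta\to0$ and $n=n(\eta)$.

1. If $\log n=o(\eta^{-\kappa_k})$, every set valid on $\mathcal M_k$ satisfies $\liminf\Pr(b\in\mathcal C_n)\ge1-\alpha$ for each $b\in B$.
2. There is a set valid on $\mathcal M_k$, not depending on $\eta,G,v_x,v_y$, with the following property. If Assumption 4 holds and $\log n\ge\eta^{-\kappa}$ for some $\kappa>\kappa_k$, then $\mathcal C_n$ lies in any given neighborhood of $1$ with probability tending to one.

*Proof.* In part 1, the laws of the sample under $P_\eta$ and under the model (2) differ in total variation by at most $n\exp(-c\eta^{-\kappa_k})\to0$.

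For part 2, let $P_n$ be the empirical law. Rectangles form a Vapnik–Chervonenkis class, so $E\,d(P_n,P)\le C_0n^{-1/2}$ when sampling from any $P$, with $C_0$ universal (Devroye and Lugosi 2001). Let $\mathcal C_n$ consist of the slopes of all models in $\mathcal M_k$ with $d(\tilde P,P_n)\le C_0/(\alpha\sqrt n)$. It is valid by Markov's inequality. With probability tending to one, all these models satisfy $d(\tilde P,P_\eta)\le n^{-1/3}$. Apply Theorem 1 with an exponent strictly between $\kappa_k$ and $\kappa$. ∎

The set in part 2 establishes sharpness and is not meant as a computational proposal.

## 4. EXAMPLES

Consider first $g_\eta(x)=x+\eta x^2$. This is a standardized version of the design in Table 2 of Schennach and Hu, and it belongs to all three classes for small $\eta$. The left side of (1) is
$$(4-2b+\lambda)z+(4+2\lambda)z^2,$$
which vanishes identically only if $b=1$. So Assumption 4 holds. Moreover, $\operatorname{Cov}(x^2,y)=2\eta$, so a third moment detects the departure from bivariate normality. The sample size thresholds for $m=2$ are as follows.

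| Task | Sample size |
|---|---|
| Reject the linear normal model | $O(\eta^{-2})$ |
| Learn the slope, both errors known to be normal | $\exp(\eta^{-1/5+o(1)})$ |
| Learn the slope, $\Delta x$ known to be normal | $\exp(\eta^{-2/7+o(1)})$ |
| Learn the slope, error shapes unknown | $\exp(\eta^{-1/2+o(1)})$ |

Overwhelming evidence against the unidentified linear normal model is thus compatible with having no usable nonparametric information about the slope within $B$. This does not contradict the simulations of Schennach and Hu, because (2) lies outside their parametric family. It shows that, between these thresholds, precision about the slope must come from restrictions beyond Assumptions 1–3.

Assumption 4 also holds for other common specifications. For a polynomial $G$ of degree at least three with $G''(0)\ne0$, the leading term of $(G')^2$ in (1) cannot cancel. For $G(z)=e^z-1$, the term $e^{2z}$ cannot cancel. If $G(z)=\log(1+z)$ near $0$, equation (1) reduces to the impossible identity $(b+\lambda-2)+(b+\lambda)z=0$. Only the behavior of $G$ near $0$ matters, so these functions may be modified elsewhere to satisfy Assumption 3.

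## 5. CONCLUSION

Near the linear normal model, nonparametric identification through curvature requires a sample that is stretched-exponential in the inverse curvature. This remains so if the regression function is known to be monotone, or if the errors are known to be normal. Under Assumption 4, the exponent is determined exactly by the smoothness order and by which of the three error classes is assumed. Side information has great value here: our competing models have measurement error variance close to $v_x+1-1/b$, so knowledge of that one number refutes them.

The sharp exponent under smoothness bounds on the densities remains open, as does the case in which Assumption 4 fails.

## APPENDIX: PROOFS OF THEOREMS 1 AND 2

Positive constants $c,C$ do not depend on $\eta$ and may change from line to line. All statements are for small $\eta$. For a vector, $|\cdot|$ is the largest modulus of a coordinate. Subscripts $s,t,\sigma,p,q$ on functions denote partial derivatives.

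### A.1 Two Lemmas

For small complex $p,q$, let $z$ be the small solution of $z=p+qG'(z)$, and put $K^\circ(p,q)=pz+qG(z)-z^2/2$. Then $K^\circ_p=z$, and
$$K^\circ=\tfrac12(p+q)^2+\tfrac12G''(0)\,q(p+q)^2+O(|(p,q)|^4),\qquad K^\circ_{pq}=\frac{G'(z)}{1-qG''(z)} . \tag{A.1}$$

**Lemma 1.** Condition $x^*\sim N(0,1)$ on $|x^*|\le a/\eta$, with $a>0$ small and fixed. For complex $|(s,t)|\le c/\eta$, we have $Ee^{sx^*+tg_\eta(x^*)}=e^{K(s,t)}$, where $K$ is holomorphic and $K(0,0)=0$. Every partial derivative of order $j\ge0$ satisfies, uniformly,
$$\partial^jK(s,t)=\eta^{j-2}(\partial^jK^\circ)(\eta s,\eta t)+O(\eta^j).$$

*Proof.* Choose $a$ so that $G$ is holomorphic on $|u|\le3a$. Put $(p,q)=\eta(s,t)$ and $f(u)=pu+qG(u)-u^2/2$. Up to a factor $1+o(1)$, the expectation is
$$(2\pi)^{-1/2}\eta^{-1}\int_{-a}^ae^{f(u)/\eta^2}du .$$
Move the segment vertically until it passes through $z$. For small $c$, the quantity $\operatorname{Re}(f(u)-f(z))$ is at most $-a^2/4$ on the two vertical pieces, and at most $-(u-z)^2/4$ on the horizontal piece. Substituting $u=z+\eta u'$ and using dominated convergence gives, uniformly,
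$$e^{K^\circ/\eta^2}\{(1-qG''(z))^{-1/2}+o(1)\}.$$
This proves the case $j=0$. Cauchy's estimates on a smaller polydisc give the others. ∎

The conditioning changes $P_\eta$ by at most $e^{-c/\eta^2}$ in total variation, which is negligible below. From now on, $P_\eta$ denotes the conditioned design. It has Gaussian tails uniformly in $\eta$, and its cumulant generating function is $K+v_xs^2/2+v_yt^2/2$.

**Lemma 2.** Let $\Sigma$ be a positive definite matrix of order $\ell\in\{1,2\}$. There are $\delta,c>0$ such that the following holds for large $r$. Suppose $\Phi$ is holomorphic on $\{z\in\mathbb C^\ell:|z|\le r\}$, is real at real points, and satisfies
$$|\Phi(z)-z^{\mathsf T}\Sigma z/2|\le\delta|z|^2 .$$
Then some bounded probability density on $[-r,r]^\ell$ has a characteristic function within $e^{-cr^2}$ of $e^{\Phi(i\xi)}$ for real $|\xi|\le r/8$. Its mean and covariance are within $e^{-cr^2}$ of $0$ and $\nabla^2\Phi(0)$. If $\ell=1$, we can also require mean exactly zero and a characteristic function without real zeros.

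*Proof.* On $|z|\le r/2$, Cauchy's estimates give $\nabla^2\Phi=\Sigma+O(\delta)$ and third derivatives $O(1/r)$. Hence, for real $\theta,\xi$ with $|\theta+i\xi|\le r/2$,
$$\operatorname{Re}\Phi(\theta+i\xi)\le\Phi(\theta)-c|\xi|^2,\qquad|\Phi(\theta)|\le C|\theta|^2 .$$
Define the real function
$$f_0(u)=(2\pi)^{-\ell}\int_{|\xi|\le r/4}e^{\Phi(i\xi)-i\xi\cdot u}\,d\xi .$$
We shift the contour from $i\xi$ to $\theta+i\xi$, one coordinate at a time. On each connecting piece some $|\xi_j|$ equals $r/4$. Thus $|e^\Phi|\le e^{-cr^2}$ there, provided $|\theta|/r$ is small.

Suppose $|u|\le c_1r$, with $c_1$ small. By strong convexity, there is a real $\theta=O(|u|)$ with $\nabla\Phi(\theta)=u$. The connecting pieces contribute $O(e^{-cr^2})$. The main piece is a positive multiple of
$$\int_{|\xi|\le r/4}\exp\{\Phi(\theta+i\xi)-\Phi(\theta)-i\xi\cdot\nabla\Phi(\theta)\}\,d\xi .$$
This integral is real. By dominated convergence it differs from $\int e^{-\xi^{\mathsf T}\nabla^2\Phi(\theta)\xi/2}d\xi$ by $o(1)$, uniformly, so it is positive. Therefore $f_0(u)\ge-e^{-cr^2}$.

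Suppose instead that $|u_j|>c_1r$ for some $j$. Shifting only that coordinate by $c_2r\operatorname{sign}(u_j)$, with $c_2/c_1$ small, gives $|f_0(u)|\le e^{-cr^2}$.

Now insert into the definition of $f_0$ a smooth even cutoff $\chi(\xi/r)$, equal to one for $|\xi|\le r/8$ and supported in $|\xi|\le r/4$. Call the result $f_1$. Then $|f_1-f_0|\le e^{-cr^2}$, and integration by parts gives $|f_1(u)|\le r^C(1+|u|)^{-10}$. Taking geometric means of the bounds, $f_1$ differs from $\max(f_1,0)\mathbf 1\{|u|\le c_1r\}$ by at most $e^{-cr^2}(1+|u|)^{-5}$. Since $f_1$ has Fourier transform $\chi(\xi/r)e^{\Phi(i\xi)}$, normalizing this truncation gives the required density.

For $\ell=1$, its characteristic function is entire and so has countably many zeros. Exponential tilting by some $\theta\in(0,e^{-r^2})$ therefore leaves no real zeros. Tilt and then recenter. Both operations preserve the stated bounds, with a smaller $c$. ∎

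### A.2 Proof of Theorem 1, Part 1

*Step 1: A second factorization.* By Lemma 1, (A.1), and the symmetry of $x^*$,
$$K(s,t)=\mu t+\tfrac12(c_{11}s^2+2c_{12}st+c_{22}t^2)+H(s,t).$$
Here $\mu=O(\eta)$ and $c_{ij}\to1$. The function $H$ has no Taylor terms of degree below three, and its third derivatives are $O(\eta)$. Define
$$H_1(s)=\begin{cases}-\int_0^sH_s(u,-u/b)\,du,&k=1,\\0,&k=2,3,\end{cases}\qquad
H_2(t)=\begin{cases}-H(-bt,t)-H_1(-bt),&k=1,2,\\0,&k=3,\end{cases}$$
and
$$\bar H(\sigma,t)=H(\sigma-bt,t)+H_1(\sigma-bt)+H_2(t).$$
These functions share the two properties of $H$ just stated. In addition, $\bar H(0,t)=0$ if $k\le2$, and $\bar H_\sigma(0,t)=0$ if $k=1$. Taylor's formula gives
$$|\bar H(\sigma,t)|\le C\eta|\sigma|^{3-k}|(\sigma,t)|^k\qquad\text{for }|(\sigma,t)|\le c/\eta. \tag{A.2}$$

Set $r=c_0\eta^{-\kappa_k/2}$, $A=r^{-m}$, and $w=A/(2r)$. Then $\eta rw^{-k}$ is a constant, which can be made as small as we wish through $c_0$. With $\sigma=s+bt$, the cumulant generating function of $P_\eta$ equals
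$$\mu t+\Big[\frac{c_{12}\sigma^2}{2b}+\frac{w^2t^2}2+\bar H(\sigma,t)\Big]+\Big[\frac{\tilde v_xs^2}2-H_1(s)\Big]+\Big[\frac{\tilde v_yt^2}2-H_2(t)\Big], \tag{A.3}$$
where
$$\tilde v_x=v_x+c_{11}-c_{12}/b,\qquad\tilde v_y=v_y+c_{22}-bc_{12}-w^2 .$$
Both have positive limits, because $b\in B$.

*Step 2: Realizing the factors.* If $H_1=0$, take the new $\Delta x$ to be $N(0,\tilde v_x)$. Otherwise, apply Lemma 2 to $\tilde v_xs^2/4-H_1(s)$ and add an independent $N(0,\tilde v_x/2)$ variable. The lemma applies because $|H_1(s)|\le C\eta r|s|^2$ for $|s|\le r$, and $\eta r\to0$. Construct $\Delta y$ in the same way. These errors meet all the requirements of $\mathcal M_k$.

Next put $v=1/(2b)$ and
$$\Phi(\sigma,z)=(c_{12}/b-v)\sigma^2/2+z^2/2+\bar H(\sigma,z/w).$$
For small $c_0$ this is defined on $|(\sigma,z)|\le r$. By (A.2), its last term is at most $C\eta rw^{-k}|(\sigma,z)|^2$ in modulus. Lemma 2 thus yields a pair $(X_0,W_0/w)$ with a bounded density, $|X_0|\le r$, and $|W_0|\le wr=A/2$.

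Let $X_1$ be $X_0$ plus an independent $N(0,v)$ variable. At frequencies up to $cr$, the characteristic function of $(X_1,\mu+bX_1+W_0)$ matches the one prescribed by the first two terms of (A.3), up to $e^{-cr^2}$.

*Step 3: Moving the mass onto the curve.* Let $\theta=\arccos(W_0/A)\in[\pi/3,2\pi/3]$, and let $\varphi_v$ be the $N(0,v)$ density. Given $(X_0,W_0)$, let $X$ take the values $x_j=(\theta+2\pi j)/r$, $j\in\mathbb Z$, with probabilities proportional to $\varphi_v(x_j-X_0)$. Then $\mu+bX+W_0=\tilde g(X)$ exactly. For $|\xi|\le r/2$, Poisson summation gives
$$\frac{2\pi}r\sum_j\varphi_v(x_j-X_0)e^{i\xi x_j}=\sum_le^{-il\theta}e^{i(\xi+lr)X_0-v(\xi+lr)^2/2}=e^{i\xi X_0-v\xi^2/2}+O(e^{-cr^2}).$$
So replacing $X_1$ by $X$ preserves the conclusion of Step 2.

Since $\theta$ has a bounded density, so does $X$. Mix its law with $N(0,1)$, giving the latter weight $e^{-r^2}$, and take the result as the law of the new $x^*$. Its density is bounded and positive. Both $x^*$ and $\tilde g(x^*)$ have Gaussian tails, so their characteristic functions have isolated zeros. Also, $\tilde g'\ge b-r^{1-m}>0$ and $|\tilde g^{(j)}|\le1$ for $2\le j\le m$. The model therefore belongs to $\mathcal M_k$.

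*Step 4: Total variation.* By (A.3), the two observable characteristic functions differ by at most $e^{-cr^2}$ at frequencies up to $cr$. Both laws have normal factors with variances bounded below in each coordinate, which controls the remaining frequencies. By Fourier inversion, the densities differ uniformly by at most $e^{-cr^2}$. As $P_\eta$ has mass at most $e^{-cr^2}$ outside $[-r,r]^2$, the total variation distance is at most $e^{-cr^2}$. ∎

### A.3 Proof of Theorem 2

Repeat Steps 1 and 2 with $k=1$ and
$$r=c_0\eta^{-1/(4m+9)},\qquad A=r^{-m},\qquad w=r^{-4m-8}.$$
Again $\eta r/w$ is a small constant, and now $|W_0|/A\le r^{-3m-7}$.

Let $\Theta$ be an independent uniform angle. In constructing $\Delta y$, replace $H_2(t)$ by $H_2(t)+\log Ee^{tA\cos\Theta}$. The added term is $O(A^2|t|^2)$ on $|t|\le r$, so Lemma 2 still applies. It remains to approximate the law of $(X_1,\mu+bX_1+W_0+A\cos\Theta)$ by a law on the graph of $\tilde g(x)=\mu+bx+A\cos(rx)$.

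Let $N=\lceil r^2\rceil$, and let $T_j$ be the Chebyshev polynomials. Given $W_0$, define
$$\omega(\theta)=1+2\sum_{j=1}^Na_j\cos(j\theta),\qquad a_j=E_\Theta\,T_j(\cos\Theta+W_0/A).$$
We have $ET_j(\cos\Theta)=0$, and $|T_j'(u)|\le Cj^2$ for $|u|\le1+j^{-2}$. Hence $|a_j|\le Cr^{-3m-3}$. It follows that $\omega(rx)-1$ and its first $m$ derivatives in $x$ are $O(1/r)$.

Under the probability density $\omega/(2\pi)$, the variable $A\cos\theta$ has the same first $N$ moments as $W_0+A\cos\Theta$. At frequencies up to $r$, their conditional characteristic functions therefore differ by at most $2(2Ar)^{N+1}/(N+1)!\le e^{-cr^2}$.

Given $(X_0,W_0)$, let $X$ have density proportional to $\varphi_v(x-X_0)\omega(rx)$. Expand $e^{i\gamma A\cos\theta}\omega(\theta)$ in a Fourier series. As in Step 3, only the constant term contributes more than $e^{-cr^2}$. Thus, for $|\xi|,|\gamma|\le r/2$,
$$E[e^{i\xi X+i\gamma A\cos(rX)}\mid X_0,W_0]=e^{i\xi X_0-v\xi^2/2}\,E_\Theta e^{i\gamma(W_0+A\cos\Theta)}+O(e^{-cr^2}).$$
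Take $X$ as the new $x^*$. Membership in $\mathcal M_1$ and the total variation bound follow as before. The density of $X$ has the required derivative bounds by the estimate on $\omega$. The error densities have them because of their normal factors. ∎

### A.4 Proof of Theorem 1, Part 2

We may assume $\kappa<1$. Put
$$r=\eta^{-\kappa/2},\qquad A=r^{-m},\qquad R=r^{1-\varepsilon},\qquad S=r^{1-2\varepsilon}.$$
Since $\kappa>\kappa_k$, we can fix $\varepsilon\in(0,1/4)$ so that
$$\eta S^{k+1}/A^k\to\infty. \tag{A.4}$$
Note also that $\eta r^2\to0$ and $d(\tilde P,P_\eta)\le2e^{-r^2}$. Write $X$ for the latent regressor of the competing model, and $Y=\tilde g(X)$.

*Step 1: Eliminating the errors.* Under $\tilde P$, the event $|(x,y)|>u$ has probability at most $Ce^{-cu^2}$ for $u\le r$. By Assumption 3, the error vector lies in a fixed box with probability at least $1/2$. Independence transfers the tail bound to $(X,Y)$, and then in the same way to the errors.

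For $\rho\in\{r,R\}$, condition each of $(X,Y)$, $\Delta x$, and $\Delta y$ on having modulus at most $\rho$. They remain independent and now have uniformly Gaussian tails. The resulting observable law is supported in $[-2\rho,2\rho]^2$ and is within $e^{-c\rho^2}$ of $P_\eta$ in the distance $d$.

Integrate by parts in both variables on this box, and use the tails of $P_\eta$ outside it. The two moment generating functions then differ by at most $e^{-c\rho^2}$ for complex $|(s,t)|\le c'\rho$, with $c'$ small. Since $|K|\le C(1+|(s,t)|^2)$, their ratio is $1+O(e^{-c\rho^2})$ after decreasing $c'$.

All three factors of the competing moment generating function are therefore free of zeros on this polydisc. Their logarithms $L,L_1,L_2$ satisfy
$$L(s,t)+L_1(s)+L_2(t)=K(s,t)+v_xs^2/2+v_yt^2/2+O(e^{-c\rho^2}).$$
For a normal error, the corresponding $L_j$ is a bounded multiple of the square of its argument, up to $O(e^{-c\rho^2})$. Cauchy's estimates give the following on $|(s,t)|\le c\rho$, with errors $O(e^{-c\rho^2})$ and bounded constants $a_1,a_2$:
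$$L_{st}=K_{st};\qquad L_s=K_s+a_1s\ \ \text{if }k\ge2;\qquad L_t=K_t+a_2t\ \ \text{if }k=3. \tag{A.5}$$

The tail bound gives $\operatorname{Re}L\le C\rho^2$. By the Borel–Carathéodory and Cauchy inequalities, derivatives of $L$ of order $j\ge0$ are $O(\rho^{2-j})$ on a smaller polydisc. The means and variances of $X,Y$ are bounded, and their covariance tends to one by (A.5). Hence $V=\operatorname{Var}X\in[c,C]$.

*Step 2: The regression function is nearly a polynomial.* In this step $\rho=r$. Fix an integer $D\ge(m+1)/\varepsilon$. For $0\le j\le D$ and $|\zeta|\le c$, the formula for moments in terms of cumulants gives
$$B_j(\zeta):=\frac{E[(X/r)^je^{r\zeta X}]}{Ee^{r\zeta X}}=\{L_s(r\zeta,0)/r\}^j+O(r^{-2}).$$
The function in braces is bounded. At zero it has value $O(1/r)$ and derivative $V$. So the Taylor coefficients of orders $0,\dots,D$ of $B_0,\dots,B_D$ form a matrix within $o(1)$ of a bounded triangular matrix with diagonal entries $V^j$.

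There are thus bounded real numbers $p_j$ such that $\sum p_jB_j$ agrees through order $D$ with the bounded function $L_t(r\zeta,0)/r$. Put $\Pi(x)=r\sum_jp_j(x/r)^j$ and $\Omega=\tilde g-\Pi$. By the Schwarz lemma,
$$\left|\frac{E[\Omega(X)e^{sX}]}{Ee^{sX}}\right|\le Cr(|s|/r)^{D+1},\qquad|s|\le cr. \tag{A.6}$$

Fix $|x_0|\le R$. As $L_{ss}(s,0)=V+O(|s|/r)$, there is a real $\theta=O(R)$ such that $X$ has mean $x_0$ after tilting by $e^{\theta X}$. Let $E_\theta$ denote the tilted expectation. The characteristic function of $U=X-x_0$ is then bounded by $e^{-c\xi^2}$ on $|\xi|\le c_1r$, and is $e^{-V\xi^2/2}+o(1)$ on compact sets.

Let $\chi$ be smooth, even, supported in $[-c_1,c_1]$, and equal to one near zero. Put $\psi(u)=(2\pi)^{-1}\int\chi(\xi/r)e^{i\xi u}d\xi$. Uniformly in $x_0$, we have the following four estimates.

- $|E_\theta[\Omega(X)\psi(U)]|\le Cr(R/r)^{D+1}\le CA$, by (A.6) at $s=\theta+i\xi$.
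- $E_\theta\psi(U)\ge c$, by dominated convergence.
- $E_\theta[U^j\psi(U)]=O(e^{-cr^2})$ for $1\le j<m$. Indeed, integration by parts leaves only derivatives of $\chi$, which vanish near zero.
- $E_\theta|U^m\psi(U)|\le CA$.

For the last estimate, recall Esseen's inequality: an interval of length $1/\lambda$ has probability at most $C\lambda^{-1}\int_{-\lambda}^\lambda|\phi|$, where $\phi$ is the characteristic function (Petrov 1995). Intervals of length $1/r$ therefore have tilted probability at most $C/r$. Sum over such intervals, using $|\psi(u)|\le Cr(1+r|u|)^{-m-2}$.

On $[-r,r]$, the derivative $\Omega^{(m)}$ is bounded and the lower derivatives are $O(r^m)$. Expanding $\Omega(X)$ around $x_0$ in the first estimate, and using the other three, gives
$$|\tilde g-\Pi|\le CA\quad\text{on }[-R,R]. \tag{A.7}$$
Interpolation between (A.7) and the bound on $\Omega^{(m)}$ gives $\Omega'(0)=O(A^{1-1/m})$. It thus suffices to prove that $b:=\Pi'(0)=p_1$ tends to one.

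*Step 3: The polynomial has small curvature.* From now on $\rho=R$. Define
$$Q(x)=\Pi(x)-\Pi(0)-bx,\qquad\nu=\max_{|x|\le R}|Q''(x)|=O(1/r),$$
$$W=Y-\Pi(0)-bX=Q(X)+O(A).$$
Under any real exponential tilt, $\operatorname{sd}W\le\nu R\operatorname{sd}X+CA$, and $\nu R\to0$. In particular $b\operatorname{Var}X\to1$ without tilting, so $b\in[c,C]$. Passing to a subsequence, assume $b\to b_\infty>0$.

Let $\Psi(\sigma,t)=Ee^{\sigma X+tW}$, and put
$$F=\log\Psi=L(\sigma-bt,t)-t\Pi(0),\qquad\Gamma(\sigma,t)=K_{st}(\sigma-bt,t).$$
For $|(\sigma,t)|\le cR$, the first identity in (A.5) reads
$$bF_{\sigma\sigma}+F_{\sigma t}=\Gamma, \tag{A.8}$$
up to $O(e^{-cR^2})$. Its $t$ derivative holds with an error of the same form.

We record two consequences. They hold at real points wherever $\Gamma\in[1/2,2]$ and both (A.8) and its $t$ derivative hold with errors smaller than every power of $\eta$.

First, under the tilt $e^{\sigma X+tW}$, equation (A.8) says that $b\operatorname{Var}X+\operatorname{Cov}(X,W)=\Gamma$. The bound on $\operatorname{sd}W$ then gives
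$$F_{\sigma\sigma}=\Gamma/b+o(1),\qquad F_{tt}=O(\nu^2R^2+A^2),\qquad F_t=Q(F_\sigma)+O(\nu+A). \tag{A.9}$$

Second, integrate $bF_{\sigma\sigma t}+F_{\sigma tt}=\Gamma_t$ against a triangular weight, and integrate the second term by parts. This gives
$$b\{F_t(\sigma+h,t)-2F_t(\sigma,t)+F_t(\sigma-h,t)\}=\int_{-h}^h(h-|u|)\Gamma_t(\sigma+u,t)\,du+O\big(h(\nu^2R^2+A^2)\big). \tag{A.10}$$

Apply these at $t=0$ and $|\sigma|\le cR$. There $\Gamma=1+o(1)$ and $\Gamma_t=O(\eta)$. By (A.9),
$$F_\sigma=\sigma/b+o(R),\qquad F_t=Q(\sigma/b)+o(\nu R^2)+O(A).$$
Since $\nu R\to0$ and $RA\to0$, equation (A.10) bounds all second differences of $Q(\sigma/b)$ within $[-cR,cR]$ by $C(\eta R^2+A)+o(\nu R^2)$.

The largest such difference is a norm on polynomials of degree at most $D$ with no constant or linear term. After rescaling by $R$, equivalence of norms shows that it is at least $c\nu R^2$. Therefore
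$$\nu\le C(\eta+A/R^2). \tag{A.11}$$

*Step 4: Continuation in the thin direction.* Let $T=\min(\tau/\eta,S^2/A)$, with $\tau>0$ small and fixed. For $|t|\le4T$, (A.11) gives
$$|tW|\le(C\tau+o(1))X^2+CS^2 .$$
Since $X$ has uniformly Gaussian tails, $|\Psi|\le e^{CS^2}$ for complex $|\sigma|\le4S$ and $|t|\le4T$. At real points of this set, Jensen's inequality gives $\Psi\ge e^{-CS^2}$. By Lemma 1, $\Gamma$ is holomorphic on the set and within $1/2$ of one.

Multiplying the discrepancy in (A.8) by $\Psi^2$ produces the holomorphic function
$$J=b(\Psi\Psi_{\sigma\sigma}-\Psi_\sigma^2)+\Psi\Psi_{\sigma t}-\Psi_\sigma\Psi_t-\Gamma\Psi^2 .$$
For $|\sigma|\le3S$, it is bounded by $e^{CS^2}$ on $|t|\le3T$, and by $e^{CS^2-cR^2}$ on $|t|\le1$. As $T\to\infty$ and $\log T=O(\log r)$, Hadamard's three circles theorem yields
$$|J|\le\exp(CS^2-cR^2/\log r)\qquad\text{on }|t|\le2T.$$
By Cauchy's estimate, the same bound holds for $J_t$ on $|t|\le T$.

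Now $S^2\log r=o(R^2)$, so at real points we can divide by powers of $\Psi$ at no essential cost. Thus (A.8) and its $t$ derivative hold on the real rectangle $|\sigma|\le S$, $|t|\le T$, with errors smaller than every power of $\eta$. Here $F$ means $\log\Psi$. Consequently, (A.9) and (A.10) hold on this rectangle.

The same argument applies to the other identities in (A.5), after multiplication by $\Psi$. With equally small errors, for real $|t|\le T$,
$$F_\sigma(0,t)=K_s(-bt,t)+\text{an affine function of }t\qquad(k\ge2), \tag{A.12}$$
$$F_t(0,t)=\tfrac{d}{dt}K(-bt,t)+\text{an affine function of }t\qquad(k=3). \tag{A.13}$$
Finally, $F$ is convex, and $|F|\le CS^2$ on the rectangle enlarged four times. On the original rectangle, therefore,
$$|F_\sigma|\le CS,\qquad|F_t|\le CS^2/T. \tag{A.14}$$

*Step 5: The case $k=1$.* By (A.4), $A=o(\eta S^2)$. Hence $T=\tau/\eta$ and $\nu=O(\eta)$. Since $Q$ has bounded degree, $|Q'''|\le C\eta/R$ on $[-R,R]$. From (A.9) and (A.14), uniformly on the rectangle,
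$$F_t=\tfrac12Q''(0)F_\sigma^2+o(\eta S^2),\qquad F_\sigma(\sigma,t)=F_\sigma(0,t)+\sigma\Gamma(0,t)/b+o(S).$$

Substitute these into (A.10) with $\sigma=0$ and $h=S$. Its remainder is $o(\eta S^2)$, because $\eta R^2\to0$ and $SA\to0$. Also, $\Gamma_{\sigma t}=O(\eta^2)$. We obtain
$$\frac{\Gamma_t(0,t)}{\eta\,\Gamma(0,t)^2}=\frac{Q''(0)}{b\eta}+o(1)\qquad\text{uniformly for }|t|\le\tau/\eta .$$
The leading term on the right does not depend on $t$. By Lemma 1, the left side at $t=q/\eta$ converges to $\gamma'(q)/\gamma(q)^2$, where $\gamma(q)=K^\circ_{pq}(-b_\infty q,q)$. This limit must be constant, so $1/\gamma(q)=1+\lambda q$ for some $\lambda$. By (A.1),
$$1-qG''(z)=(1+\lambda q)G'(z),\qquad z=q(G'(z)-b_\infty).$$
If $b_\infty\ne1$, then $z$ ranges over a neighborhood of zero, and eliminating $q$ gives (1). This contradicts Assumption 4.

*Step 6: The cases $k=2,3$.* Let $h=\min\{T,\,1/(\eta\log(1/\eta))\}$. Then $\eta h\to0$. By (A.4) and $\eta r^2\to0$, we also have $\eta h^k/S^{k-1}\to\infty$.

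Take the second difference at $t=0$, with step $h$, in (A.12) or (A.13). The affine terms cancel. Lemma 1, (A.1), and (A.14) give
$$\eta h^2\{2(1-b)G''(0)+o(1)\}=O(S)\qquad(k=2),$$
$$\eta h^2\{3(1-b)^2G''(0)+o(1)\}=O(S^2/h)\qquad(k=3).$$
Since $G''(0)\ne0$, either relation forces $b_\infty=1$.

In all three cases, every subsequential limit of $b$ equals one. Hence $\tilde g'(0)\to1$. ∎
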